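\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Robust Detection in Tandem Networks with Partial Knowledge of Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a tandem of agents that test $M$ hypotheses, with observation distributions known only up to Huber contamination. All agents follow one designed rule, and each has only an independent noisy reading of its position. We ask how large the message set must be for the minimax error probability to vanish. For two hypotheses and one-bit messages, we give a necessary and sufficient condition that holds for arbitrary reading distributions. For cooperating agents, this answers a question of Ho, Tay, Quek and Chong. We then suppose that every hypothesis is contaminated, or that likelihood ratios are bounded. If some function of the reading tends to infinity almost surely, then exactly $M+1$ messages are needed, as with known positions. Weaker readings must be paid for in messages. Suppose, in a two-sided sense that we make precise, that the reading locates position $k$ to within about $k^s$, where $0<s\le1$, and that readings typical of early agents recur at position $k$ with probability about $k^{-c}$. If $c>0$ and $s/c$ is not an integer, the least number of messages is exactly $(M+1)\lceil s/c\rceil$. If $c=0$, no finite number suffices, even when the readings tend to infinity in probability.
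\end{abstract}

\section{Introduction}
In this paper, we determine how much the agents of a tandem network need to know about their positions in order to learn the true hypothesis. Each agent combines a private observation with a message from its predecessor, and sends one of $m$ messages to its successor. We say that the network \emph{learns} if the worst-case error probability of agent $k$ tends to zero as $k\to\infty$.

Two extreme cases are classical. Suppose that likelihood ratios are bounded. If the agents know their positions, then three messages suffice to learn a binary hypothesis \cite{Cov:69,Kop:75}. If they know nothing about their positions, then no number of messages suffices \cite{HelCov:70}. Many situations lie between these extremes. A sensor may have a faulty clock, and a user of a social network may know only roughly how long a report has been circulating.

Ho, Tay, Quek and Chong \cite{Ho:15} studied both extremes for one-bit messages and uncertain observation distributions. They closed by asking when learning is possible with partial knowledge of position, and what happens with more than two hypotheses. We take up these two questions together, for agents whose common rule is chosen by a designer.

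\subsection{Related Work}
Cover \cite{Cov:69} showed that a position-dependent rule with four messages can learn a binary hypothesis. Koplowitz \cite{Kop:75} showed that $M+1$ messages are necessary and sufficient for $M$ Bernoulli hypotheses. One-bit tandems are analyzed in \cite{PapAth:92,TayTsiWin:08}. The reference \cite{DraOzdTsi:13} proves that one-bit tandems cannot learn from bounded likelihood ratios, while agents who see two predecessors can. The schemes in \cite{Cov:69,Kop:75,DraOzdTsi:13} divide the agents into blocks, and each agent must know its role in its block.

Agents who know nothing about their positions form a time-invariant automaton. Hellman and Cover \cite{HelCov:70} found its optimal error probability, and \cite{BerOrdSha:24} surveys later work. Managoli and Prabhakaran \cite{ManPra:26} recently obtained the error exponent of such automata against an adversary who chooses the observation distributions. Monz\'on and Rapp \cite{MonRap:14} study position uncertainty for selfish Bayesian agents, and obtain complete learning when signals are unbounded. We know of no earlier result relating the quality of position information to the number of messages needed for learning.

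Our uncertainty classes are those of Huber \cite{Hub:65}. They were used for parallel networks in \cite{VeeBasPoo:94} and for tandems in \cite{Ho:15}.

We borrow several ideas. Our construction uses the rare, severe tests of \cite{Cov:69}, the single test state of \cite{Kop:75}, and the randomized start of a test from \cite{DraOzdTsi:13}. Our lower bound uses the forest formulas of Freidlin and Wentzell \cite{FreWen:98} to compare Markov chains, in the spirit of \cite{SolVie:03}. The competition between the depth of a trap and the speed of a schedule is familiar from simulated annealing \cite{Haj:88}.

\subsection{Our Contributions}
We model partial knowledge by giving each agent an independent \emph{reading}, whose distribution depends on its position. Our results are as follows.
\begin{enumerate}
\item For two hypotheses and one-bit messages, we characterize the uncertainty classes and reading distributions that permit learning (Theorem \ref{thm:onebit}). No regularity of the readings is assumed.

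\item Suppose that all classes are contaminated, or that likelihood ratios are bounded. If some function of the reading tends to infinity almost surely, then the least number of messages for $M$ hypotheses is $M+1$ (Theorem \ref{thm:as}).

\item Under the same condition on the observations, we prove a lower bound for all rules in terms of two exponents of the readings (Theorem \ref{thm:lower}). The exponent $s$ describes their resolution, and $c$ describes how fast early readings die out. When $c=0$, no finite message set permits learning.

\item When the readings attain both exponents, $c>0$, and $s/c$ is not an integer, the lower bound is exact: the least number of messages is $(M+1)\lceil s/c\rceil$ (Theorem \ref{thm:exact}). When $s/c$ is an integer, our bounds differ by $M+1$.
\end{enumerate}

Section \ref{sec:model} sets up the model. Section \ref{sec:onebit} treats one-bit messages, and Section \ref{sec:many} treats larger message sets. Section \ref{sec:examples} evaluates the results for several noise models, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

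\section{Problem Formulation}\label{sec:model}
There are $M\ge2$ hypotheses $H_1,\dots,H_M$, and we write $[M]=\{1,\dots,M\}$. Under $H_i$, the observations $Y_1,Y_2,\dots$ are independent. The distribution of each $Y_k$ is an unknown member, which may vary with $k$, of the class
\[
\cP_i=\{(1-\epsilon_i)P_i^*+\epsilon_iP' : P'\text{ is a probability measure}\}.
\]
The nominal distributions $P_i^*$ are mutually absolutely continuous, $\epsilon_i\in[0,1)$, and the classes are pairwise disjoint.

Agent $k$ also sees a reading $Z_k$ in a measurable space $\mathcal Z$, with distribution $\mu_k$. The readings are independent of each other, of the hypothesis, and of the observations. The designer knows $(\mu_k)_{k\ge1}$. Known positions correspond to $Z_k=k$, and unknown positions to a constant $Z_k$.

A \emph{rule} with $m$ messages consists of a set $\mathcal U$ of size $m$, an initial message $U_0$, a probability kernel $\phi$, and a decision map $D:\mathcal U\to[M]$. Agent $k$ draws its message $U_k$ from $\phi(\cdot\mid U_{k-1},Y_k,Z_k)$ and decides $D(U_k)$. Neither $\phi$ nor $D$ depends on $k$. The rule \emph{learns} if
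\[
\lim_{k\to\infty}\ \max_{i\in[M]}\ \sup\ \PP(D(U_k)\ne i)=0,
\]
where the supremum is over all choices of distributions of $Y_1,\dots,Y_k$ from $\cP_i$. Let $m^*$ be the least number of messages in a rule that learns, with $m^*=\infty$ if there is no such rule.

Our lower bounds use the following condition.
\begin{assumption}\label{as:bounded}
There are $Q_i\in\cP_i$ and $\gamma<\infty$ such that $Q_i\le\gamma Q_l$ for all $i,l\in[M]$.
\end{assumption}
This holds if all nominal likelihood ratios are bounded. It also holds if every $\epsilon_i$ is positive, since we may take
\begin{equation}\label{eq:Q}
Q_i=(1-\epsilon_i)P_i^*+\frac{\epsilon_i}{M}\sum_{l=1}^MP_l^*.
\end{equation}

A \emph{marking} is a probability kernel from $\mathcal Z$ to $\{0,1,2,\dots\}$, common to all agents. Agent $k$ applies it to $Z_k$ and obtains a \emph{mark} $J_k$. The marks are independent. For a measurable function $K:\mathcal Z\to[1,\infty)$, we write $K_k=K(Z_k)$. Logarithms are natural.

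\section{Robust Learning with One-Bit Messages}\label{sec:onebit}
We begin with a form of the argument of \cite{Kop:75,DraOzdTsi:13} that $M$ states cannot learn $M$ hypotheses. We state it with error terms, which are needed in Section \ref{sec:many}.

\begin{lemma}\label{lem:Mstates}
Let $(X_j)$ be a process with values in $\{0\}\cup[M]$, considered under laws $\PP_1,\dots,\PP_M$. Suppose that the support of each $X_j$ is the same under all these laws. Suppose also that there are $C\ge1$, numbers $q_j(l)\ge0$, and a summable sequence $(\beta_j)$ such that, for all $i,l\in[M]$ and all large $j$, we have $\PP_i(X_j=0)\le\beta_j$ and
\begin{equation}\label{eq:twosided}
q_j(l)/C\le\PP_i(X_{j+1}\ne l\mid X_1,\dots,X_j)\le Cq_j(l)+\beta_j\quad\text{on }\{X_j=l\}.
\end{equation}
Then $\PP_i(X_j\ne i)$ cannot tend to zero for every $i$.
\end{lemma}
\begin{IEEEproof}
Put $e_j(i)=\PP_i(X_j\ne i)$, $e_j=\sum_ie_j(i)$ and $q_j=\sum_lq_j(l)$. Suppose that $e_j\to0$. For large $j$,
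\begin{align*}
e_{j+1}(i)&\ge(1-e_j(i))q_j(i)/C+\PP_i(X_j\notin\{0,i\})(1-Cq_j-\beta_j)\\
&\ge e_j(i)+q_j(i)/(2C)-Cq_je_j(i)-2\beta_j.
\end{align*}
Summing over $i$ gives $e_{j+1}\ge e_j+q_j/(4C)-2M\beta_j$ for large $j$. Hence $\sum_jq_j<\infty$.

Choose a large $j$ with $\sum_{t\ge j}(Cq_t+\beta_t)\le1/2$ and $\PP_2(X_j=2)>0$. Then $\PP_1(X_j=2)>0$. By \eqref{eq:twosided}, $e_t(1)\ge\PP_1(X_j=2)/2$ for all $t\ge j$, a contradiction.
\end{IEEEproof}

It follows that, whatever the readings,
\begin{equation}\label{eq:Mplus1}
m^*\ge M+1\quad\text{under Assumption \ref{as:bounded}.}
\end{equation}
Indeed, if a rule with at most $M$ messages learns, then $D$ is a bijection. Give the observations distribution $Q_i$ under $H_i$, and let $q_k(l)$ be the probability under $H_1$ that agent $k+1$ changes the decision $l$. Lemma \ref{lem:Mstates} then applies to $X_k=D(U_k)$, with $C=\gamma$ and $\beta_k=0$.

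Our first theorem covers the one-bit model of \cite{Ho:15} with arbitrary readings.

\begin{theorem}[One-bit messages]\label{thm:onebit}
Let $M=2$. Some rule with two messages learns if and only if both of the following hold.
\begin{enumerate}[(a)]
\item For $(i,l)=(1,2)$ or $(2,1)$, we have $\epsilon_i=0$ and $dP_l^*/dP_i^*$ is essentially unbounded.
\item There is a marking for which $\Lambda_k\to\infty$ in probability. Here $\Lambda_k$ is the last nonzero mark among $J_1,\dots,J_k$, and $\Lambda_k=0$ if there is none.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:onebit}.
\end{IEEEproof}

Condition (a) is the condition found in \cite[Theorem 3]{Ho:15} for known positions. Condition (b) says that the agents can ignore some readings so that the most recent remaining one looks later and later. It holds whenever $K_k\to\infty$ in probability for some $K$, however slowly.

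\section{Asymptotic Learning with Larger Message Sets}\label{sec:many}
Contamination of both hypotheses violates condition (a). The network must then accumulate evidence over many agents, and this requires them to coordinate. In this section, we find how many messages this takes.

\subsection{Readings that diverge almost surely}
Fix a marking and an integer $d\ge1$. Call agent $k\ge d$ \emph{active} if the marks $J_{k-d+1},\dots,J_k$ are all nonzero. We call these $d$ marks its \emph{run}. If each message carries a counter with $d$ values, then every agent can tell whether it is active.

\begin{definition}
A marking is a \emph{$d$-schedule} if there are consecutive finite intervals of positions $I_j=(t_j,t_{j+1}]$ and a constant $\lambda\in(0,\infty)$ such that, as $j\to\infty$,
\[
\sum_{k\in I_j}\PP(k\text{ is active},\,J_k=j)\to\lambda,\qquad
\sum_{k\in I_j}\PP(k\text{ is active},\,J_k\ne j)\to0.
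\]
\end{definition}

Under a schedule, active agents nearly always know which interval they are in. They can therefore carry out a list of instructions in the right order.

\begin{lemma}\label{lem:schedule}
If a $d$-schedule exists, then $m^*\le(M+1)d$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:schedule}.
\end{IEEEproof}

\begin{lemma}\label{lem:summable}
Suppose that $\sum_k\PP(K_k\le x)^d<\infty$ for some $K$ and all $x$. If $d\ge2$, suppose also that there is a constant $C$ such that
\begin{equation}\label{eq:adjacent}
\mu_k(A)\le C\mu_l(A)+Ck^{-2}
\end{equation}
for all measurable $A$, all $k\ge d$ and all $l\in(k-d,k]$. Then a $d$-schedule exists.
\end{lemma}
\begin{IEEEproof}
We choose numbers $x_1<x_1'<x_2<x_2'<\cdots$ and probabilities $p_j$. An agent with $K_k\in(x_j,x_j']$ takes mark $j$ with probability $p_j$. In all other cases its mark is $0$. Write $v_j(k)=\PP(J_k=j)$. Each sequence $v_j$ lies in $\ell^d$.

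Suppose that the marks below $j$ have been defined. First choose $t_j>\max(t_{j-1},d)$, with $t_0=0$, so that
\begin{equation}\label{eq:old}
\big\|(v_1+\dots+v_{j-1})\mathbf 1_{\{k>t_j-d\}}\big\|_d\le j^{-d}.
\end{equation}
Next choose $x_j$ so large that
\begin{equation}\label{eq:new}
\sum_{k\le t_j}\PP(K_k>x_j)\le1/j.
\end{equation}
Since $\PP(K_k>x_j)\to1$, we can then choose $x_j'$ large, and $p_j\in(0,1]$, so that
\begin{equation}\label{eq:unit}
\sum_{k\ge d}\ \prod_{l=k-d+1}^kv_j(l)=1.
\end{equation}
We have $\|v_j\|_d\le C_0$ for a constant $C_0$ independent of $j$. For $d=1$ this is \eqref{eq:unit}. For $d\ge2$ it follows from \eqref{eq:unit} and the bound $v_j(k)\le C\min_{k-d<l\le k}v_j(l)+Ck^{-2}$.

Now count the active agents in $I_j$. By \eqref{eq:new}, the expected number whose run contains a mark above $j$ is at most $d/(j+1)$. Among the others, the expected number whose run contains a mark below $j$ is at most $dj^{-d}(jC_0)^{d-1}$, by \eqref{eq:old} and H\"older's inequality. Both bounds tend to zero.

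By \eqref{eq:unit}, the expected number of runs in the whole tandem that consist only of the mark $j$ is one. Those ending at $k\le t_j$ contribute $o(1)$, by \eqref{eq:new}. Those ending at $k>t_{j+1}$ contribute $o(1)$, by \eqref{eq:old} for $j+1$. Thus the marking is a $d$-schedule with $\lambda=1$.
\end{IEEEproof}

\begin{theorem}\label{thm:as}
If $K_k\to\infty$ almost surely for some $K$, then $m^*\le M+1$. If Assumption \ref{as:bounded} also holds, then $m^*=M+1$.
\end{theorem}
\begin{IEEEproof}
By independence and the second Borel--Cantelli lemma, $\sum_k\PP(K_k\le x)<\infty$ for all $x$. Apply Lemmas \ref{lem:schedule} and \ref{lem:summable} with $d=1$, and then \eqref{eq:Mplus1}.
\end{IEEEproof}

\subsection{A lower bound for weaker readings}
We next show that Theorem \ref{thm:as} can fail if the readings diverge only in probability. Fix $s\in(0,1]$ and $c\in[0,\infty)$. The following assumption limits the quality of the readings.

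\begin{assumption}\label{as:weak}
The distributions $\mu_k$ are mutually absolutely continuous, and:
\begin{enumerate}[(i)]
\item for each measurable $A$ with $\mu_1(A)>0$, we have $\mu_k(A)\ge k^{-c-o(1)}$;
\item for each $\theta\in(0,s)$ there is a constant $C$ such that, for all large $k$, all $l,l'\in[k,k+k^\theta]$ and all measurable $A$,
\[
\mu_l(A)\le C\mu_{l'}(A)+k^{-c-2}.
\]
\end{enumerate}
\end{assumption}

Part (i) says that no set of readings dies out faster than about $k^{-c}$. Part (ii) says that positions much closer than $k^s$ cannot be told apart with confidence.

The idea of the lower bound is as follows. By (ii), the message process is nearly time-invariant over stretches of almost $k^s$ agents. By (i), any transition that the rule ever allows has probability at least about $k^{-c}$. A set of messages that can be left at all therefore needs at least $s/c$ elements to hold the process for a whole stretch. Learning requires $M+1$ disjoint sets of this kind. The next two lemmas make this precise.

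For a Markov chain $(U_n)$ and a nonempty set $R$ of states, let $\tau_R=\min\{n\ge0:U_n\in R\}$ and $\tau_R^+=\min\{n\ge1:U_n\in R\}$. In these two lemmas, a subscript on $\PP$ or $\EE$ denotes the initial state.

\begin{lemma}\label{lem:roots}
Let $T$ be an irreducible stochastic matrix on $m$ states, where $M\le m<(M+1)d$. Suppose that its nonzero entries are at least $\delta$. Then there is a set $R$ of $M$ states such that
\[
\EE_u\tau_R\le m^2\delta^{-(d-1)}\quad\text{for all }u,\qquad
\EE_a\tau_R^+\le m\quad\text{for all }a\in R.
\]
\end{lemma}
\begin{IEEEproof}
If $m=M$, take all states. Suppose that $m>M$. For a nonempty set $S$, let $w(S)>0$ be the determinant of $I-T$ with the rows and columns in $S$ deleted. The empty determinant is one. We write $S+v$ and $S-v$ for adding and removing a state.

Let $v\notin S$. By Cramer's rule, the expected number of visits to $v$ before $\tau_S$, starting from $v$, is $w(S+v)/w(S)$. Hence
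\begin{equation}\label{eq:escape}
\PP_v(\tau_S<\tau^+_{\{v\}})=w(S)/w(S+v).
\end{equation}
As in the maximal-volume method of matrix approximation \cite{GorTyr:01}, we choose sets with the largest determinants. Let $R$ maximize $w$ among sets of size $M$, and let $S$ maximize $w$ among sets of size $M+1$.

Assign each state to an element of $S$ that the chain started there is most likely to hit first. Since $m<(M+1)d$, some $a\in S$ is assigned at most $d-1$ states, including itself. A shortest path from $a$ to a state not assigned to $a$ has at most $d-1$ steps and does not revisit $a$. From its end, the chain hits $S-a$ before $a$ with probability at least $1/(M+1)\ge1/m$. Thus \eqref{eq:escape} gives $w(S-a)/w(S)\ge\delta^{d-1}/m$. For each $v\notin R$, it follows that
\[
w(R+v)/w(R)\le w(S)/w(S-a)\le m\delta^{-(d-1)}.
\]
The left side bounds the expected number of visits to $v$ before $\tau_R$ from any initial state. Summing over $v$ proves the first claim.

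Now let $a\in R$ and $v\notin R$. By \eqref{eq:escape}, the chain started at $a$ reaches $v$ before $\tau_R^+$ with probability at most $w(R-a+v)/w(R+v)$. Its expected number of visits to $v$ before $\tau_R^+$ is therefore at most $w(R-a+v)/w(R)\le1$. Hence $\EE_a\tau_R^+\le1+(m-M)\le m$.
\end{IEEEproof}

\begin{lemma}\label{lem:compare}
Let $T$ be an irreducible stochastic matrix on $m$ states, and let $R$ be nonempty. Consider a time-varying chain whose transition matrices all lie between $T/C$ and $CT$, entrywise. For this chain, each of
\[
\EE_u\tau_R,\qquad \PP_u(U_{\tau_R}=b),\qquad \EE_a\tau_R^+,\qquad \PP_a(U_{\tau_R^+}\ne a)
\]
is within a factor $C^{2m+1}$ of its value for $T$. Here $u$ is any state and $a,b\in R$.
\end{lemma}
\begin{IEEEproof}
For a time-invariant chain, each of the first two quantities is a ratio of polynomials in the off-diagonal entries, with nonnegative coefficients and degrees at most $m$ \cite[Ch.~6, Lemmas 3.3 and 3.4]{FreWen:98}. This gives the factor $C^{2m}$ for such chains.

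For the general case, let a controller choose the transition probabilities at each step. The permitted choices at each state form a polytope, whose vertices we take as the actions. Every stationary policy reaches $R$ almost surely. In a finite control problem with this property, both the largest and the smallest expected total reward are attained by stationary policies \cite{BerTsi:91}. The first two quantities are expected total rewards, so the factor $C^{2m}$ also holds for time-varying chains. Conditioning on the first step gives the claim for the other two quantities.
\end{IEEEproof}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Assumptions \ref{as:bounded} and \ref{as:weak} hold. Then $m^*\ge(M+1)d$ for every positive integer $d$ with $(d-1)c<s$. In particular, $m^*=\infty$ if $c=0$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:lower}.
\end{IEEEproof}

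Part (ii) of Assumption \ref{as:weak} cannot be dropped. Let $Z_k=k$ with probability $1-1/\log(k+2)$, and otherwise draw $Z_k$ from a fixed distribution with full support on the positive integers. Part (i) holds with $c=0$. However, $J_k=Z_k$ is a $1$-schedule with $I_j=\{j\}$, so $M+1$ messages suffice.

\subsection{The exact number of messages}
We now assume that the readings are as good as Assumption \ref{as:weak} allows.

\begin{assumption}\label{as:strong}
There is a measurable $K:\mathcal Z\to[1,\infty)$ with the following property.
\begin{enumerate}[(i)]
\item If $s=1$, then $\PP(K_k\le x)\le k^{-c+o(1)}$ for each fixed $x$.
\item If $s<1$, then $\PP(|K_k-k|>k^\theta)\to0$ for each $\theta>s$, and $\sup_k\EE[(k/K_k)^b]<\infty$ for each $b\in(0,c)$.
\end{enumerate}
\end{assumption}

In case (ii), $K_k$ estimates the position to within about $k^s$, and it is too small by a factor $x$ with probability at most about $x^{-c}$.

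\begin{theorem}[Exact number of messages]\label{thm:exact}
Suppose that Assumptions \ref{as:bounded}, \ref{as:weak} and \ref{as:strong} hold with $s\in(0,1]$ and $c>0$. If $s/c$ is not an integer, then
\[
m^*=(M+1)\lceil s/c\rceil.
\]
If $s/c$ is an integer, then $(M+1)s/c\le m^*\le(M+1)(s/c+1)$.
\end{theorem}
\begin{IEEEproof}
The lower bounds are Theorem \ref{thm:lower} with $d=\lceil s/c\rceil$. For the upper bounds, put $d=\lfloor s/c\rfloor+1$, so that $dc>s$. By Lemma \ref{lem:schedule}, it suffices to find a $d$-schedule. If $s=1$, Lemma \ref{lem:summable} provides one, since Assumption \ref{as:weak}(ii) implies \eqref{eq:adjacent}.

Let $s<1$, and choose $s<\theta'<\theta<\min(1,dc)$. Put $t_1=d$ and $t_{j+1}=t_j+\lceil t_j^\theta\rceil$, so that $t_{j+1}\le2t_j$. An agent whose estimate $K_k$ lies in the middle third of the real interval $(t_j,t_{j+1}]$ takes mark $j$ with probability $p_j=t_j^{-\theta/d}$. In all other cases its mark is $0$. Given $K_k$, the mark is nonzero with probability at most $(2/K_k)^{\theta/d}$.

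For large $j$, uniformly in $k\in(t_j-d,t_{j+1}]$, we have $\PP(J_k=j)\le p_j$ and
\[
\PP(J_k\notin\{0,j\})\le(2/k)^{\theta/d}\,\EE\big[(k/K_k)^{\theta/d}\,\mathbf 1_{\{|K_k-k|>t_j^\theta/4\}}\big]=o(p_j).
\]
The last step uses H\"older's inequality, Assumption \ref{as:strong}(ii), and $\theta/d<c$. The expected number of active agents in $I_j$ whose run contains a mark other than $j$ is therefore $o(t_j^\theta p_j^d)=o(1)$.

Apart from $O(t_j^{\theta'})$ positions, $\PP(J_k=j)$ equals $(1-o(1))p_j$ for $k$ in the middle third of $I_j$, and $o(p_j)$ elsewhere in $I_j$. The expected number of active agents in $I_j$ whose run consists only of the mark $j$ thus tends to $1/3$. This is a $d$-schedule.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
Suppose that Assumption \ref{as:bounded} holds. In the table below, the $W_k$ are independent standard noise variables, $c>0$, and $a,s\in(0,1)$. The value of $m^*$ is exact whenever the argument of the ceiling is not an integer.

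\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|c|c|}
\hline
& Reading $Z_k$ & Noise & Exponents & $m^*$\\
\hline
1 & $c\log k+W_k$ & Laplace & $(1,c)$ & $(M+1)\lceil1/c\rceil$\\
2 & $\sqrt{2c\log k}+W_k$ & Gaussian & $(1,c)$ & $(M+1)\lceil1/c\rceil$\\
3 & $k^a+W_k$ & Cauchy & $(1-a,2a)$ & $(M+1)\lceil(1-a)/(2a)\rceil$\\
4 & $W_k$ with probability $(k+1)^{-c}$, else $k+k^sW_k$ & Laplace & $(s,c)$ & $(M+1)\lceil s/c\rceil$\\
5 & $\log\log(k+2)+W_k$ & Laplace & $(1,0)$ & $\infty$\\
\hline
\end{tabular}
\end{center}

We check the assumptions. Assumption \ref{as:weak}(i) follows in each row by bounding the density of $Z_k$ from below on bounded sets. For Assumption \ref{as:weak}(ii), rows 1, 3 and 5 use the fact that the Laplace and Cauchy log-densities are Lipschitz. In rows 2 and 4, the ratio of the densities at $l$ and $l'$ is bounded at all readings produced by $|W_l|\le\log^2k$. The other noise values have probability $o(k^{-c-2})$.

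For Assumption \ref{as:strong}, take $K(z)=\max(1,z)$ in rows 1, 2 and 4. In row 4, faulty readings contribute at most $k^{b-c}$ to the moment of order $b$, and the other readings contribute $O(1)$. In row 3, take $K(z)=\max(1,|z|^{1/a})$. Then $K_k-k$ is of order $k^{1-a}$ in probability. For $2\le x\le k$, we also have $\PP(K_k\le k/x)=O(x^{-a}k^{-a})=O(x^{-2a})$.

For instance, let $M=2$ and let the noise be Cauchy. Agents who read $k^{1/2}$ need three messages, agents who read $k^{1/4}$ need six, and agents who read $k^{1/10}$ need fifteen.

Row 5 shows how strongly contamination affects the answer. Take two Gaussian nominal distributions with different means and the same variance. Without contamination, one bit suffices by Theorem \ref{thm:onebit}, since $Z_k\to\infty$ in probability. With any positive contamination of both hypotheses, no finite message set suffices.

\section{Conclusion}\label{sec:conclusion}
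We have characterized learning in one-bit tandems for cooperating agents with arbitrary independent readings of position. For contaminated observations, we have shown that readings which diverge almost surely require no more messages than exact positions. For readings with exponents $s$ and $c>0$, in the sense of Assumptions \ref{as:weak} and \ref{as:strong}, the classical number $M+1$ is multiplied by exactly $\lceil s/c\rceil$, unless $s/c$ is an integer.

We have not determined $m^*$ at integer values of $s/c$, or for readings outside our assumptions. We have also not treated selfish agents, correlated readings, or the rate at which the error probability vanishes.

\appendices
\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:onebit}}\label{app:onebit}
\emph{Necessity.} If (a) fails, then the distributions \eqref{eq:Q} satisfy Assumption \ref{as:bounded}, and \eqref{eq:Mplus1} rules out learning.

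To prove (b), take a rule with two messages that learns. We may identify its messages with the decisions $1$ and $2$. Let $\PP_i$ be the law when all observations have distribution $P_i^*$. Let $f_i(z)$ be the probability under $P_i^*$ that an agent with reading $z$ changes the message $i$. Give the reading $z$ the mark $0$ if $f_1(z)+f_2(z)=0$, and the mark $\lceil1/(f_1(z)+f_2(z))\rceil$ otherwise. By mutual absolute continuity, an agent with mark $0$ copies its predecessor almost surely under both laws.

Suppose that $\sum_k\PP(J_k\ne0)<\infty$. For large $l$, all marks after $l$ then vanish with positive probability, independently of $U_l$. Also $\PP_2(U_l=2)>0$, and so $\PP_1(U_l=2)>0$. This contradicts learning. Hence there are almost surely infinitely many nonzero marks.

Choose $l_0$ so that $\PP_i(U_{l-1}=i)\ge1/2$ for $l\ge l_0$ and $i=1,2$. Splitting according to the position of the last nonzero mark gives, for each $x\ge1$,
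\begin{align*}
\sum_{i=1}^2\PP_i(U_k\ne i)&\ge\frac12\sum_{l=l_0}^k\EE[f_1(Z_l)+f_2(Z_l)]\prod_{t=l+1}^k\PP(J_t=0)\\
&\ge\frac1{2x}\Big(\PP(\Lambda_k\le x)-\PP(J_{l_0}=\dots=J_k=0)\Big).
\end{align*}
The left side and the last probability tend to zero. This proves (b).

\emph{Sufficiency.} By symmetry, suppose that (a) holds with $(i,l)=(1,2)$. Put
\[
E_n=\{dP_2^*/dP_1^*\ge n^2/(1-\epsilon_2)\},\qquad \alpha_n=nP_1^*(E_n)/2.
\]
Every $P\in\cP_2$ has $P(E_n)\ge n^2P_1^*(E_n)$, and $0<\alpha_n\le1/2$.

An agent of \emph{level} $n$ tosses a fair coin. On heads, it announces $2$ if its observation lies in $E_n$. On tails, it announces $1$ with probability $2\alpha_n$. If it makes no announcement, it copies its predecessor. Under either hypothesis, it makes an announcement with probability at least $\alpha_n$. Given that it does so, the announcement is wrong with probability at most $1/n$.

Take a marking as in (b). We have $\sum_k\PP(J_k\ne0)=\infty$, since otherwise $\Lambda_k$ would be eventually constant. Divide the positions into consecutive intervals $I_j$, ending each one as soon as its sum of $\PP(J_k\ne0)$ reaches $1/2$. Suppose that $I_j$ ends at $t$. For $k\in I_j$ with $k<t$, all marks strictly between $k$ and $t$ vanish with probability at least $1/2$. For each fixed $x$, it follows that
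\begin{equation}\label{eq:small}
\sum_{k\in I_j}\PP(0<J_k\le x)\le2\PP(\Lambda_{t-1}\le x)+\PP(\Lambda_t\le x)\to0.
\end{equation}

Choose integers $B_n$ with $\exp(-B_n\min_{r\le n+1}\alpha_r/4)\le1/n$. Starting from $x_1=0$ and $j_0=0$, make the following choices for $n=1,2,\dots$ in turn.
\begin{itemize}
\item Choose $j_n>\max(j_{n-1},B_n)$ so that, for $j\ge j_n-B_n$, the sum in \eqref{eq:small} with $x=x_n$ is at most $1/(n(B_n+1))$.
\item Choose $x_{n+1}>x_n$ so that the expected number of marks above $x_{n+1}$ in $I_1\cup\dots\cup I_{j_n}$ is at most $1/4$.
\end{itemize}
Agents with a mark in $(x_n,x_{n+1}]$ act at level $n$. Agents with mark $0$ copy.

Let $k\in I_j$, where $j_n\le j<j_{n+1}$. In each of $I_{j-B_n},\dots,I_{j-1}$, the expected number of agents of level at most $n+1$ is at least $1/4$. So with probability at least $1-1/n$, one of these intervals contains an announcement. With probability at least $1-1/n$, no agent in $I_{j-B_n}\cup\dots\cup I_j$ has level below $n$.

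Announcements are independent across agents. The probability that the last one up to $k$ has level at least $n$ and is wrong is therefore at most $1/n$. Thus agent $k$ errs with probability at most $3/n$, for every choice of observation distributions.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}
\emph{Pairwise tests.} Fix distinct $a,b\in[M]$. Let $g_i$ be the density of $(1-\epsilon_i)P_i^*$ with respect to a common measure. If $\int\max(g_a,g_b)\le1$, then some probability density dominates both $g_a$ and $g_b$, and it lies in both classes. Hence $\int\max(g_a,g_b)>1$. With $A=\{g_a>g_b\}$, this gives
\[
\inf_{P\in\cP_a}P(A)\ge\int_Ag_a>1-\int_{A^c}g_b\ge\sup_{P\in\cP_b}P(A).
\]
By taking affine functions of these indicators, we obtain $\kappa>0$ and tests $\psi_{ab}$ with values in $[0,1]$ such that
\[
\int\psi_{ab}\,dP\ge\tfrac12+\kappa\quad(P\in\cP_a),\qquad
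\int\psi_{ab}\,dP\le\tfrac12-\kappa\quad(P\in\cP_b).
\]

\emph{Messages and programs.} A message consists of a counter and a \emph{status}. The counter is the number of consecutive nonzero marks ending at the sender, capped at $d-1$. The status lies in $[M]\cup\{*\}$, and only active agents may change it. The decision is the status, with $*$ read as $1$. There are $(M+1)d$ messages.

An \emph{instruction} $(x\to x',\psi,\omega)$ is assigned to $r$ consecutive mark values, where $r$ is chosen below. Consider an active agent that has one of these marks and receives status $x$. It changes the status to $x'$ with probability $\omega\psi(Y_k)/(r\lambda)$. It leaves any other status unchanged.

Let $L$ be a large integer. A \emph{trial} $(a,b)$ consists of three instructions, in this order:
\[
(a\to*,\,1,\,1/L),\qquad(*\to a,\,\psi_{ab},\,L),\qquad(*\to b,\,1,\,L).
\]
A \emph{round} consists of one trial for each ordered pair of distinct hypotheses. The program $\Pi_L$ consists of $B=\lceil Le^{L/2}\rceil$ rounds.

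A copy of $\Pi_L$ occupies a block of consecutive mark values $j$, and corresponds to the positions in the intervals $I_j$. Call the copy \emph{regular} if every active agent in each such $I_j$ has mark $j$, and if the number $N$ of active agents in the $r$ intervals of each instruction satisfies $|N/(r\lambda)-1|\le1/(4L)$.

Consider the number of correctly marked active agents in $r$ consecutive intervals. Its mean tends to $r\lambda$ as the intervals move to infinity. Its variance is at most $2d$ times its mean, because the indicators for agents at distance at least $d$ are independent. By Chebyshev's inequality and the definition of a schedule, we can choose $r=r_L$ with $r\lambda\ge L^3$, and then $j_L$, so that every copy starting beyond mark $j_L$ is regular with probability at least $1-1/L$.

\emph{Analysis of a regular copy.} Condition on all marks, and consider a regular copy. Let $H_h$ be true. For a status that an instruction acts on, the probability of no change is $\prod_k(1-\omega\,\EE\psi(Y_k)/(r\lambda))$, with $N$ factors. For large $L$, the following bounds therefore hold for all observation distributions in $\cP_h$.
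\begin{itemize}
\item The first instruction of a trial changes status $a$ with probability between $1/(2L)$ and $2/L$.
\item The second leaves $*$ unchanged with probability at most $2e^{-(1/2+\kappa)L}$ if $h=a$, and at least $\frac12e^{-(1/2-\kappa)L}$ if $h=b$.
\item The third leaves $*$ unchanged with probability at most $2e^{-L}$.
\end{itemize}

Three estimates follow. First, some trial of the copy ends with status $*$ with probability at most $2BM^2e^{-L}$. Second, some trial begins with status $h$ and ends with another status with probability at most $4BMe^{-(1/2+\kappa)L}/L$. Both bounds tend to zero as $L\to\infty$.

Third, a round that begins with status $a\in[M]\setminus\{h\}$ has status $h$ at the end of its trial $(a,h)$ with probability at least $p=e^{-(1/2-\kappa)L}/(8L)$. The probability that rounds $2,\dots,B$ all begin in $[M]\setminus\{h\}$ and all fail in this respect is at most $e^{-(B-1)p}$. This also tends to zero.

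Consequently there are numbers $\delta_L\to0$ with two properties. From any initial status, a regular copy ends with status $h$ with probability at least $1-\delta_L$. From initial status $h$, each given agent of a regular copy has status $h$ with probability at least $1-\delta_L$. For the latter, use the second estimate for earlier trials, and note that the current trial moves the status away from $h$ with probability at most $2/L$.

\emph{The rule.} Fix a large $L_0$. Assign the mark values beyond $j_{L_0}$ consecutively to copies of $\Pi_{L_0}$, then to copies of $\Pi_{L_0+1}$, and so on. Use finitely many copies of each program, at least one, and enough that $\Pi_L$ is first used beyond $j_L$. Agents with smaller marks leave the status unchanged.

Consider an agent whose position corresponds to a copy of $\Pi_L$, where $L>L_0$. The preceding copy is of $\Pi_L$ or $\Pi_{L-1}$. By the two properties, this agent errs with probability at most $2/(L-1)+\delta_{L-1}+2\delta_L$. This bound is uniform over the hypothesis and the observation distributions, and it tends to zero.\hfill$\blacksquare$

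\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Suppose that a rule with $m<(M+1)d$ messages learns, where $(d-1)c<s$. We extract from its messages a process that contradicts Lemma \ref{lem:Mstates}. Constants may depend on the rule, but not on the position.

Let $\PP_i$ be the law when all observations have distribution $Q_i$. The messages form a Markov chain with transition matrices
\[
T_k^i(u,v)=\iint\phi(v\mid u,y,z)\,Q_i(dy)\,\mu_k(dz).
\]
By mutual absolute continuity, the set of nonzero entries does not depend on $i$ or $k$. Hence there is a state in a closed communicating class that is occupied, at some fixed time, with positive probability under every $\PP_i$. The error probabilities still tend to zero after conditioning on this event. We may therefore assume that the matrices are irreducible. Learning implies that at least $M$ states remain.

\emph{Step 1: windows and roots.} Choose $(d-1)c<\theta_0<\theta<\theta_1<s$. Starting from a large $k_0$, put $n_j=\lceil k_j^\theta\rceil$ and $k_{j+1}=k_j+n_j$. Let $A_j=T^1_{k_j}$.

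By Assumption \ref{as:weak}(i), the nonzero entries of $T_k^i$ are at least $k^{-c-o(1)}$. Assumption \ref{as:weak}(ii) extends from sets to functions with values in $[0,1]$ by integration, and its additive term is negligible compared with these entries. Together with Assumption \ref{as:bounded}, this shows that all $T_l^i$ with $k_j\le l\le k_j+k_j^{\theta_1}$ are within a constant factor of $A_j$, entrywise. This includes $A_{j+1}$.

Let $R_j$ be the set given by Lemma \ref{lem:roots} for $A_j$, and call its elements \emph{roots}. An \emph{excursion} runs from one visit to $R_j$ to the next. It is a \emph{switch} if it ends at a different root. Let $\rho_j(a)$ be the probability of a switch from the root $a$ for the time-invariant chain $A_j$.

Define \emph{chain $j$} to agree with the message process up to time $k_j+k_j^{\theta_1}$, and to use $A_j$ afterwards. For each fixed $B$ and large $j$, it agrees with the message process up to time $k_j+Bn_j$. Lemmas \ref{lem:roots} and \ref{lem:compare} give the following facts about chain $j$, with a constant $C\ge1$. They hold for large $j$, under every hypothesis, given the past up to any stopping time not before $k_j$.
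\begin{enumerate}[(F1)]
\item The expected time to hit $R_j$ is at most $k_j^{\theta_0}$. The same holds for $R_{j+1}$.
\item An excursion from a root $a$ has expected length at most $C$. It is a switch with probability between $\rho_j(a)/C$ and $C\rho_j(a)$.
\item The probability of first hitting $R_{j+1}$ at any given state is within a factor $C$ of its value for $A_j$.
\end{enumerate}
By (F1) and repeated use of Markov's inequality, each of the two hitting times exceeds $n_j/4$ with probability at most some $\zeta_j=\exp(-\Omega(k_j^{\theta-\theta_0}))$. These numbers are summable.

Let $\eta_j$ be the first time at or after $k_{j+1}$ at which the process is in $R_j$. Let $\sigma_{j+1}$ be the first time at or after $\eta_j$ at which it is in $R_{j+1}$. For $j\ge1$, define
\[
X_j=\begin{cases}D(U_{\sigma_j})&\text{if }\sigma_j\le k_j+n_j/2,\\0&\text{otherwise.}\end{cases}
\]
Both $X_j$ and $X_{j+1}$ are determined while chain $j$ still agrees with the message process. Given any past up to time $k_{j+1}$, the probability that $X_{j+1}=0$ is at most $2\zeta_j$.

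\emph{Step 2: the roots represent the hypotheses, and switches are rare.} In chain $j$, let $\xi_0,\xi_1,\dots$ be the roots occupied at the successive visits to $R_j$, starting at time $\sigma_j$. We claim that, for each $i$,
\begin{equation}\label{eq:wrong}
\sum_{t=0}^{n_j}\PP_i(D(\xi_t)\ne i)=o(n_j).
\end{equation}
Fix $B$. By (F2), all these visits occur by time $k_j+(B+1)n_j$, except with probability $C/B+o(1)$. Since the rule learns, the expected number of wrong decisions between $k_j$ and that time is $o(n_j)$. The sum is thus at most $(C/B+o(1))n_j$. Letting $B\to\infty$ proves the claim.

By \eqref{eq:wrong}, every $i\in[M]$ is the decision of some root when $j$ is large. Since $|R_j|=M$, we can name the roots by their decisions and write $\rho_j(i)$.

Let $\rho=\max_l\rho_j(l)$, attained at $i$, and put $p_t=\PP_i(D(\xi_t)\ne i)$. By (F2),
\[
p_{t+1}\ge(1-p_t)\rho/C+p_t(1-C\rho)\ge p_t+\rho(1/C-2Cp_t).
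\]
By \eqref{eq:wrong}, there is $t^*\in[n_j/2,n_j]$ with $p_{t^*}=o(1)$. Summing over $t<t^*$ and using \eqref{eq:wrong} again gives $o(1)\ge\rho\,(n_j/(2C)-o(n_j))$. Therefore
\begin{equation}\label{eq:rare}
n_j\max_l\rho_j(l)\to0.
\end{equation}
Under every hypothesis, it follows that $\xi_0=\dots=\xi_{n_j}$ with probability tending to one. Combining this with \eqref{eq:wrong} yields
\begin{equation}\label{eq:Xlearns}
\PP_i(X_j\ne i)\to0\quad\text{for every }i\in[M].
\end{equation}

\emph{Step 3: the transitions of $(X_j)$ are comparable under all hypotheses.} Work in chain $j$ under any hypothesis. Condition on the past up to $\sigma_j$, with $X_j=l\in[M]$. At most $n_j$ excursions lie between $\sigma_j$ and $\eta_j$. Let $\pi$ be the conditional probability that at least one of them is a switch. By (F2) and \eqref{eq:rare}, $\pi\le Cn_j\rho_j(l)=o(1)$.

Let $N$ count these excursions up to and including the first switch, or all of them if there is no switch. Whether an excursion is counted is known when it starts. By (F2), we thus have $\pi\ge\rho_j(l)\EE N/C$, and the expected total length of the counted excursions is at most $C\,\EE N$. If there is no switch, this length is $\eta_j-\sigma_j\ge n_j/2$. Hence $\EE N\ge n_j/(4C)$ for large $j$, and
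\begin{equation}\label{eq:switch}
n_j\rho_j(l)/(4C^2)\le\pi\le Cn_j\rho_j(l).
\end{equation}
Given a switch, a second one occurs by time $\eta_j$ with probability $o(1)$, by \eqref{eq:rare}.

It remains to account for the change of roots. Start the time-invariant chain $A_j$ at the root $l$ of $R_j$, and let $h_j(l)$ be the probability that it first hits $R_{j+1}$ at a state whose decision is not $l$. By (F3), if chain $j$ is at root $l$ at time $\eta_j$, then its decision at $\sigma_{j+1}$ differs from $l$ with probability between $h_j(l)/C$ and $Ch_j(l)$. Under $\PP_l$, the decisions at both $\eta_j$ and $\sigma_{j+1}$ equal $l$ with probability tending to one, by \eqref{eq:rare} and \eqref{eq:Xlearns}. Therefore $h_j(l)\to0$ for every $l$.

Put $q_j(l)=n_j\rho_j(l)+h_j(l)$. For $X_{j+1}\ne l$ to occur, there must be a switch, or a change of decision from $\eta_j$ to $\sigma_{j+1}$ without a switch, or $X_{j+1}=0$. The conditional probability that $X_{j+1}\ne l$ is thus at most $Cq_j(l)+2\zeta_j$.

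Conversely, each of the following two disjoint events forces $X_{j+1}\ne l$.
\begin{itemize}
\item There is no switch, and the decisions at $\eta_j$ and $\sigma_{j+1}$ differ. This has conditional probability at least $(1-o(1))h_j(l)/C$.
\item There is exactly one switch, and the decisions at $\eta_j$ and $\sigma_{j+1}$ agree. This has conditional probability at least $(1-o(1))\pi$.
\end{itemize}
By \eqref{eq:switch}, their total probability is at least $q_j(l)/(8C^2)$ for large $j$.

On $\{X_j=l\}$, the past up to $\sigma_j$ determines $X_1,\dots,X_j$. Hence \eqref{eq:twosided} holds with constant $8C^2$ and $\beta_j=2(\zeta_{j-1}+\zeta_j)$, and $\PP_i(X_j=0)\le\beta_j$. Each $X_j$ depends on finitely many messages, so its support is the same under all hypotheses. Lemma \ref{lem:Mstates} now contradicts \eqref{eq:Xlearns}.\hfill$\blacksquare$

\end{document}
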